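# Exact moment relaxations on balls and spheres: a classification of Hilbert type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lasserre's sequence of linear matrix inequality (LMI) relaxations for minimizing a polynomial of degree at most $d$ on the unit ball of $\mathbb R^n$, described by its usual quadratic inequality. One fixed relaxation is exact for all such polynomials if and only if $n=1$, or $d\le2$, or $d=3$ and $n\le3$. In these cases the first relaxation is already exact. Every such polynomial has an exact relaxation, of an order that may depend on it, if and only if $n\le2$, or $d\le2$, or $d=3$ and $n\le5$. Both questions are also settled for spheres. Explicit examples are given at each threshold.

**Key words.** global optimization, moment relaxations, sums of squares, finite convergence

**AMS subject classifications.** 90C22, 90C23, 14P10

## 1. Introduction

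Let $K$ be the unit ball $B^n\subset\mathbb R^n$ or the unit sphere $S^n\subset\mathbb R^{n+1}$, $n\ge1$, and let $p$ be a real polynomial of degree at most $d$. Consider the problem

$$p_K^*:=\min_{x\in K}p(x). \tag{1.1}$$

Lasserre [10] attached to (1.1) a sequence of LMI problems $\mathbb Q_K^N$, $N\ge\lceil d/2\rceil$, whose values increase to $p_K^*$. The ball is the first case that he treats [10, Theorem 3.4 and Remark 3.5]. He observed that the limit is often reached at a finite order, and he asked for classes of problems in which that order can be given beforehand. For the classes defined by dimension and degree, this leads to two properties.

- $\mathrm U(K,d)$: there is an $N$ such that $\mathbb Q_K^N$ has value $p_K^*$ for every $p$ of degree at most $d$.
- $\mathrm F(K,d)$: for every $p$ of degree at most $d$, some $\mathbb Q_K^N$ has value $p_K^*$.

On $\mathbb R^n$, raising the degree of the squares gains nothing, and the corresponding question is answered by Hilbert's list of the cases in which nonnegative polynomials are sums of squares [6]. On a ball or a sphere, raising the degree does help, and the two properties differ.

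Property U is classical for $d\le2$ (the S-lemma [13]) and for $n=1$ (the Fejér–Riesz theorem). Hildebrand [7] gave a semidefinite description of the nonnegative cubics on $S^2$; a dual statement occurs in Eckert et al. [5]. Scheiderer proved F for $n=2$ [17]. He also showed that, for large $d$, U fails when $n\ge2$ [16] and F fails when $n\ge3$ [14]. Combined with Hilbert's examples, such arguments exclude U for $n\ge2$, $d\ge6$ and for $n\ge3$, $d\ge4$. They exclude F for $n\ge3$, $d\ge6$ and for $n\ge4$, $d\ge4$.

Other results restrict the objective. Marshall [11] and Nie [12] obtained finite convergence under second order conditions, which hold generically. Kriel and Schweighofer [9] and Huang [8] bound the order in terms of the conditioning of the minimizers. For general constraints, recognizing finite convergence is NP-hard [18].

We determine both properties for all $n$ and $d$, with no assumption on the minimizers.

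| degree | U holds exactly on | F holds exactly on |
|---|---|---|
| $d\le2$ | all $B^n$, $S^n$ | all $B^n$, $S^n$ |
| $d=3$ | $B^n$ with $n\le3$, $S^n$ with $n\le2$ | $B^n$ with $n\le5$, $S^n$ with $n\le4$ |
| $d\ge4$ | $B^1$, $S^1$ | $B^n$, $S^n$ with $n\le2$ |

Whenever U holds, it holds with $N=\lceil d/2\rceil$. Thus either the first relaxation solves the whole class, or none does. To our knowledge, the positive results for cubics in dimensions three to five are new, as are the sharp negative results for cubics and quartics.

The thresholds for F are governed by points outside $K$, including nonreal ones. A curve of minimizers forces the squares in a certificate to vanish on its complex Zariski closure, and a singularity of that closure can prevent a certificate. We take this mechanism from Benoist's work on bad points [2]. Most of the work below consists in showing that it cannot occur for cubics in low dimension.

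Section 2 collects the preliminaries. Property U is decided in section 3. The classification for F is stated in section 4, together with the counterexamples, and its proof is completed in section 5.

## 2. Notation and preliminary results

Let $M_N(S^n)$ be the cone of functions on $S^n$ that are sums of squares of polynomials of degree at most $N$. Let $M_N(B^n)$ consist of the polynomials $\sigma_0+(1-|x|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2N$ and $2N-2$.

The problem $\mathbb Q_K^N$ is to minimize $L(p)$ over the linear functionals $L$ on polynomial functions of degree at most $2N$ on $K$, subject to $L(1)=1$ and $L\ge0$ on $M_N(K)$. The uniform measure on $K$ is strictly feasible. Hence, by semidefinite duality as in [10],

$$\inf\mathbb Q_K^N=p_K^*\iff p-p_K^*\in M_N(K). \tag{2.1}$$

So $\mathrm U(K,d)$ says that all nonnegative polynomials of degree at most $d$ lie in one $M_N(K)$, and $\mathrm F(K,d)$ says that each lies in some $M_N(K)$.

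**Proposition 2.1.** *Let $d\ge2$. In the list*

$$B^1,\ S^1,\ B^2,\ S^2,\ B^3,\ S^3,\ \dots \tag{2.2}$$

*the properties U (with the same $N$) and F pass from each set to its predecessor.*

*Proof.* A polynomial $p(x)$ on $B^n$ *lifts* to $S^n=\{u^2=1-|x|^2\}$. If the lift equals $\sum(\alpha_i(x)+u\beta_i(x))^2$, averaging over $\pm u$ gives $p=\sum\alpha_i^2+(1-|x|^2)\sum\beta_i^2$. The converse is immediate, so $p\in M_N(B^n)$ if and only if its lift is in $M_N(S^n)$.

If $f\ge0$ on $S^{n-1}$, then $f+C(1-|x|^2)\ge0$ on $B^n$ for large $C$. A certificate for the latter restricts to one for $f$. ∎

**Homogeneous coordinates.** Let $g$ be a quadratic form of signature $(1,k)$, and let $\mathcal L$ be one of the two convex cones making up $\{g\ge0\}$. A *chart* is a linear form $e=g(\cdot,E)$ with $E\in\mathcal L$ and $g(E)=1$. In suitable coordinates $e=x_0$ and $g=x_0^2-|x|^2$, so $e=1$ cuts $B^k$ out of $\mathcal L$ and $S^{k-1}$ out of $\partial\mathcal L$.

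Polynomials of degree at most $d$ thereby correspond to forms of degree $d$. On the sphere, forms are taken modulo $g$. The Lorentz group permutes the charts transitively, so U and F hold in one chart if and only if they hold in all.

We also use coordinates in which $g=\tau t-|x|^2$, with $\tau,t\ge0$ on $\mathcal L$. Let $\Gamma(x)$ be a real square matrix, linear in $x$, with $\Gamma(x)^T\Gamma(x)=|x|^2I$. Clifford matrices provide such pencils in any number of variables. We call a cubic form *elementary* if, in some such coordinates, it equals

$$\tau|a|^2+2a^T\Gamma(x)b+t|b|^2, \tag{2.3}$$

where $a$ and $b$ are vectors of linear forms.

**Lemma 2.2.** *In every chart, an elementary cubic belongs to $M_2(B^k)$, and hence to $M_2(S^{k-1})$.*

*Proof.* For $X=(\tau,t,x)$ put

$$A(X)=\begin{bmatrix}\tau I&\Gamma(x)\\ \Gamma(x)^T&tI\end{bmatrix},\qquad A'(X)=\begin{bmatrix}tI&-\Gamma(x)\\ -\Gamma(x)^T&\tau I\end{bmatrix}.$$

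Then $AA'=A'A=gI$. Polarizing and multiplying by $A(X)$ gives

$$2g(X,E)A(X)=A(X)A'(E)A(X)+g(X)A(E).$$

Both $A(E)$ and $A'(E)$ are positive definite. Evaluate the two sides, as quadratic forms, at $(a,b)$. ∎

The next facts are simple and well known; compare [1].

**Lemma 2.3.** *Let $\deg p\le3$, and let $\Lambda$ be the set of points of $B^n$ at which $p$ and $\nabla p$ vanish.*

(a) *If $p\ge0$ on $\partial B^n$ and $\Lambda$ contains an interior point of $B^n$, then $p\ge0$ on $B^n$.*

(b) *Suppose $p\ge0$ on $B^n$. If $o$ is an interior zero, then $\Lambda=(o+\ker\nabla^2p(o))\cap B^n$. If there is no interior zero, $\Lambda$ has at most one point.*

*Proof.* On a line through a point of $\Lambda$ we have $p=s^2(\alpha+\beta s)$, which gives (a). If the line contains a second point of $\Lambda$, then $\alpha=\beta=0$. If $p\ge0$ and the first point is interior, then $\alpha=0$ forces $\beta=0$. In either case the open chord consists of interior zeros, so the closed chord lies in $\Lambda$. This gives (b). ∎

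## 3. Relaxations of fixed order

**Theorem 3.1.** *For a ball or sphere $K$, the following are equivalent.*

(i) *$\mathrm U(K,d)$ holds.*

(ii) *$\mathbb Q_K^{\lceil d/2\rceil}$ is exact for every polynomial of degree at most $d$.*

(iii) *$d\le2$, or $K\in\{B^1,S^1\}$, or $d=3$ and $K\in\{B^2,S^2,B^3\}$.*

We begin with the exceptional case. The first step of its proof is the known case of $S^2$, for which we dualize the argument of [5].

**Proposition 3.2.** *Every cubic that is strictly positive on $B^3$ is a sum of elementary cubics.*

*Proof.* Identify $\mathbb R^4$ with the Hermitian matrices

$$X=x_0I+H(x),\qquad H(x)=\begin{bmatrix}x_3&x_1+ix_2\\x_1-ix_2&-x_3\end{bmatrix}.$$

Then $g=\det X$, and $\mathcal L$ is the positive semidefinite cone. Let $\mathcal C$ be the cone of sums of forms $v(X)^*Xv(X)$, with $v:\mathbb R^4\to\mathbb C^2$ linear. These forms are elementary. The cone $\mathcal C$ is invariant under the maps $X\mapsto TXT^*$, $T\in SL_2(\mathbb C)$, which act transitively on the interior rays of $\mathcal L$.

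*Step 1. A cubic $p$ that is positive on $\partial\mathcal L\setminus\{0\}$ agrees there with an element of $\mathcal C$.*

Write $p(\xi\xi^*)=W(\xi^{\otimes3})$, with $W$ a Hermitian form on
$$\operatorname{Sym}^3\mathbb C^2\subset\mathbb C^2\otimes\operatorname{Sym}^2\mathbb C^2\cong\mathbb C^2\otimes\mathbb C^3.$$
Extend $W$ to the larger space as $W(\Pi z)+c|z-\Pi z|^2$, where $\Pi$ is the orthogonal projection. A nonzero product tensor $a\otimes b$ in $\operatorname{Sym}^3\mathbb C^2$ is a multiple of $a^{\otimes3}$. By compactness, the extension is positive on all unit product tensors when $c$ is large.

Woronowicz's theorem [19] states that a Hermitian form on $\mathbb C^2\otimes\mathbb C^3$ that is nonnegative on product tensors satisfies
$$W(a\otimes b)=\sum|\lambda_i(a\otimes b)|^2+\sum|\lambda_j'(\bar a\otimes b)|^2$$
for some complex linear forms $\lambda_i,\lambda_j'$. Thus $p(\xi\xi^*)$ is a sum of squared moduli of forms of bidegree $(3,0)$ or $(2,1)$ in $(\xi,\bar\xi)$.

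A form of bidegree $(3,0)$ is a product of three linear forms, and conjugating one factor preserves its modulus. Every form of bidegree $(2,1)$ equals $v(\xi\xi^*)^*\xi$ for some $v$. Its squared modulus is $v^*Xv$ at $X=\xi\xi^*$.

*Step 2. Extension to the interior.*

Taking for $v$ the two columns of the adjugate of $X$ shows that $x_0g\in\mathcal C$. Subtract from $p$ the largest multiple of $x_0g$ that leaves it nonnegative. The result is still positive on the sphere, so it has an interior zero. We move this zero to $x=0$. Then $p=x_0p_2(x)+p_3(x)$, with $p_j$ homogeneous of degree $j$.

By Step 1, $p=\sum v_i^*Xv_i$ on $\partial\mathcal L$. Write $v_i=x_0c_i+v_i'(x)$. Since $X(x_0I-H(x))=0$ on $\partial\mathcal L$, we may replace $v_i$ by $H(x)c_i+v_i'(x)$, which does not involve $x_0$.

Both sides now have the form $x_0\cdot(\text{quadratic in }x)+(\text{cubic in }x)$, and they agree on $S^2$. Comparing even and odd parts shows that they are equal. ∎

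**Remark 3.3.** By duality, a linear functional $L$ on cubics in three variables is represented by a nonnegative measure on $B^3$ if and only if $L(v^*Xv)\ge0$ for all $v$. This moment problem is therefore solved by one Hermitian LMI of size $8$.

The negative results come from the following obstruction.

**Lemma 3.4.** *Let $f_s$, $0\le s<1$, be forms of degree $d$ that depend continuously on $s$. Let $\theta$ be an analytic map from a neighborhood of $0\in\mathbb R^2$ to $\partial\mathcal L\setminus\{0\}$, and let $\rho$ be a positive definite binary quadratic form. Suppose that*

(a) *$f_0\circ\theta=\rho^2+R+O(|y|^6)$, where $R$ is a quintic form not divisible by $\rho$;*

(b) *$f_s\circ\theta=O(s^5)$ on the ellipse $\rho(y)=s^2$, as $s\to0$.*

*Then in no chart do all the $f_s$ lie in one cone $M_N$ of the sphere.*

*Proof.* Otherwise $f_s\circ\theta=\sum_{i\le k}q_{i,s}^2$, with the $q_{i,s}$ in a fixed $k$-dimensional space of analytic functions on a small closed disc. They are bounded, so they converge to limits $q_i$ along some sequence $s\to0$.

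Choose a complex coordinate $\zeta$ with $\rho=|\zeta|^2$, and let $c_{i,s}$ be the Taylor coefficient of $\zeta^2$ in $q_{i,s}$. The second Fourier coefficient of $q_{i,s}$ on $|\zeta|=s$ is $c_{i,s}s^2+O(s^4)$. By (b) it is $O(s^{5/2})$, so $c_{i,s}\to0$.

Since $\sum q_i^2=f_0\circ\theta$, each $q_i$ vanishes to order two at $0$. We have just shown that its quadratic part is a multiple of $\rho$. Hence $\rho$ divides the quintic part of $\sum q_i^2$, contrary to (a). ∎

**Example 1 (quartics on $B^2$).** On the cone $\tau t\ge y^2$, put $\tau=1$ and $\rho=t+y^2$, and consider

$$f_s=(\rho-s^2)^2+y^3t+t^3+6s^5.$$

We have $t\le\rho$ and
$$y^3t+t^3\ge t^3-t^{5/2}\ge-\min(t^2/4,\ t^{5/2}).$$
If $\rho\ge2s^2$, then $(\rho-s^2)^2\ge t^2/4$. Otherwise $t^{5/2}\le6s^5$. So the quartic homogenization of $f_s$ is nonnegative on the cone.

On the lift to $S^2$ we have $t=y^2+u^2$. Lemma 3.4 applies with $\rho=2y^2+u^2$ and $R=y^3(y^2+u^2)$. Thus $\mathrm U(B^2,4)$ fails.

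**Example 2 (cubics on $S^3$).** On $\tau t=y_1^2+y_2^2+v^2$, put $\tau=1$ and $\rho=y_1^2+2y_2^2$, and consider the cubic

$$f_s=v^2(1+y_1)-2vy_1y_2+t(y_1^2+4y_2^2)-2s^2\rho+s^4+2s^5.$$

Substituting for $t$ gives

$$f_s=(v-y_1y_2)^2+(\rho-s^2)^2+v^2(y_1+y_1^2+4y_2^2)+2s^5.$$

Now $y_1+y_1^2\ge-\min(1/4,\sqrt\rho)$ and $v^2\le2(v-y_1y_2)^2+\rho^2/4$. Therefore

$$f_s\ge(\rho-s^2)^2-\tfrac14\rho^2\min(\tfrac14,\sqrt\rho)+2s^5\ge0,$$

by the same two cases as before. On the surface $v=y_1y_2$, Lemma 3.4 applies with $R=y_1^3y_2^2$. Thus $\mathrm U(S^3,3)$ fails.

*Proof of Theorem 3.1.* Statement (ii) holds on spheres for $d\le2$ by the S-lemma, and on $S^1$ by the Fejér–Riesz theorem. For cubics on $B^3$, apply Proposition 3.2 and Lemma 2.2 to $p-p_K^*+\epsilon$ and let $\epsilon\to0$. With Proposition 2.1, this proves (iii) ⇒ (ii). Clearly (ii) ⇒ (i). Examples 1 and 2 and Proposition 2.1 give (i) ⇒ (iii). ∎

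## 4. Finite convergence

**Theorem 4.1.** *Let $K$ be $B^n$ or $S^n$. Then $\mathrm F(K,d)$ holds if and only if $d\le2$, or $n\le2$, or $d=3$ and $K\in\{B^3,S^3,B^4,S^4,B^5\}$.*

Sufficiency for $n\le2$ is Scheiderer's theorem [17], and the cubic cases are proved in section 5. By Proposition 2.1, necessity follows from the next two examples.

**Example 3 (a quartic on $B^3$).** Take the equation of Steiner's Roman surface,

$$p=6(x^2y^2+y^2z^2+z^2x^2)-xyz,$$

on the ball with center $(1,1,1)$ and squared radius $5/2$. An affine change of variables turns this ball into $B^3$.

On the ball $x+y+z\ge3-\sqrt{15/2}>1/4$, so one coordinate, say $x$, exceeds $1/12$. Then $|xyz|\le12|xy|\,|xz|\le6(x^2y^2+x^2z^2)$, and so $p\ge0$.

The three coordinate axes meet the open ball, and $p$ vanishes on them. Every polynomial squared in a certificate must therefore vanish on the three axes, and hence to order two at the origin. Then $p$ would vanish to order four there, which it does not. Thus $\mathrm F(B^3,4)$ fails.

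**Example 4 (a cubic on $S^5$).** On the cone $|z_1|^2+|z_2|^2+|z_3|^2=7x_0^2$, $x_0\ge0$, with $z\in\mathbb C^3$, consider

$$f=220x_0^3-x_0(29|z_1|^2+25|z_3|^2)-6\operatorname{Re}(z_1^2\bar z_2)-20\operatorname{Re}(z_2^2\bar z_3).$$

For $x_0=1$ we have $f\ge h(|z_2|,|z_3|)$, where

$$h(x,y)=220-25y^2-20x^2y-(7-x^2-y^2)(29+6x).$$

On the circle $x^2+y^2=7$, $h=5(y-2)^2(4y+11)\ge0$. Also $h$ and $\nabla h$ vanish at $(1,1)$. So $f\ge0$ by Lemma 2.3(a). Moreover, $f$ vanishes on the two curves

$$x_0=1,\qquad z=(\sqrt5\,\omega,\ \omega^2,\ \omega^4)\quad\text{and}\quad z=(0,\ \sqrt3\,\omega^2,\ 2\omega^4),\qquad|\omega|=1.$$

Complexify, so that $z_j$ and $\bar z_j$ become independent coordinates. Let $P$ be the point of the projective quadric at which only $z_3$ is nonzero. With $z_3=1$, local coordinates at $P$ are $(z_2,z_1,x_0,\bar z_1,\bar z_2)$. With $s=1/\omega$, the two curves become

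$$(s^2,\ \sqrt5s^3,\ s^4,\ \sqrt5s^5,\ s^6)\quad\text{and}\quad\tfrac12(\sqrt3s^2,\ 0,\ s^4,\ 0,\ \sqrt3s^6).$$

Let a holomorphic germ at $P$ vanish on both curves, and let $A$ and $B$ be its coefficients of $x_0$ and $z_2^2$. The terms in $s^4$ give $A+B=0$ and $A/2+3B/4=0$, so $A=0$. The germ is therefore $O(x_0^2)$ on the $x_0$-axis.

Now choose a chart $e$ with $e(P)\ne0$, for instance a multiple of $3x_0+\operatorname{Re}z_3$. If $f/e^3$ were a sum of squares of polynomials in this chart, these would vanish on the two real curves, and hence on their complexifications. So $f$ would be $O(x_0^4)$ on the $x_0$-axis. But there $\bar z_3=7x_0^2$ and $f=45x_0^3$. Thus $\mathrm F(S^5,3)$ fails.

## 5. The cubic case

### Local criteria

In this section a *point* $P$ is a real or nonreal point of the projective quadric $g=0$, whose real locus is $S^n$. Let $(\mathcal O,\mathfrak m)$ be the local ring of real rational functions that are regular at $P$.

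A nonnegative form $f$ of degree $d$ is a *sum of squares at $P$* if $f/e^d$ is a sum of squares in $\mathcal O$, for a chart $e$ with $e(P)\ne0$. The choice of $e$ is immaterial, because the quotient of two such charts is a unit and a sum of squares. We write $f$ for $f/e^d$.

Recall that the points of the real spectrum $\operatorname{Sper}A$ of a ring $A$ are given by its homomorphisms to real closed fields. We use three results of Scheiderer.

- **(S1)** A nonnegative form is a sum of squares on the sphere in the chart $e$ if and only if it is a sum of squares at every point $P$ with $e(P)\ne0$. This is the Archimedean local-global principle of [17].
- **(S2)** In a regular local $\mathbb R$-algebra of dimension two, an element that is nonnegative on the real spectrum is a sum of squares [15].
- **(S3)** In any local $\mathbb R$-algebra, an element that is strictly positive on the real spectrum is a sum of squares [15].

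By Tarski's principle, sign conditions valid at all real zeros of $f$ also hold at its zeros in $\operatorname{Sper}\mathcal O$. In particular, $df=0$ there and the Hessian is positive semidefinite. The kernel of such a zero defines a subvariety through $P$ in which the real zeros of $f$ are Zariski dense.

**Lemma 5.1.** *Let $f\in\mathfrak m$ be nonnegative. Suppose $f=\sigma+\varphi^TG\varphi$, where $\sigma$ is a sum of squares, the vector $\varphi$ has entries in $\mathfrak m$, and $G$ is a symmetric matrix over $\mathcal O$ that is positive definite at each zero of $f$ in $\operatorname{Sper}\mathcal O$. Then $f$ is a sum of squares at $P$.*

*Proof.* Work first in $A=\mathcal O/(f)$, and let $r$ be the size of $G$. The Positivstellensatz gives $\sigma_1\det G=1+\sigma_2$ with sums of squares $\sigma_i$. So on $\operatorname{Sper}A$ the least eigenvalue of $G$ is at least $1/s$, where $s=\sigma_1(\operatorname{tr}G)^{r-1}>0$.

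For all but finitely many positive integers $\nu$, the element $s+\nu$ is a unit, and with $\epsilon=(s+\nu)^{-1}$ the leading principal minors of $G-\epsilon I$ are units. Gaussian elimination diagonalizes $G-\epsilon I$, with diagonal entries positive on $\operatorname{Sper}A$. By (S3) these entries and $\epsilon$ are sums of squares.

Hence $G=W^TW+fG'$ for some matrices $W,G'$ over $\mathcal O$, and

$$f\,(1-\varphi^TG'\varphi)=\sigma+|W\varphi|^2.$$

The second factor on the left is a unit. It is positive where $f>0$. It equals $1$ where $f=0$, since $\varphi=0$ there. By (S3) its inverse is a sum of squares. ∎

**Lemma 5.2.** *Let $f\ge0$, with $f(P)=0$ and $df(P)=0$. Let $\partial_1,\dots,\partial_r$ be commuting derivations of $\mathcal O$ such that $H=(\partial_i\partial_jf)$ is invertible, and put $\varphi_j=\partial_jf$. If $f$ is a sum of squares in $\mathcal O/(\varphi)$, then it is a sum of squares at $P$.*

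*Proof.* Since $(\partial_i\varphi_j)=H$ is invertible, each class modulo $(\varphi)$ has a representative $q$ with $\partial_jq\in(\varphi)$ for all $j$. Choose such representatives in $f\equiv\sum q_i^2$.

Then $f-\sum q_i^2=\sum a_j\varphi_j$ for some $a_j$, and differentiating shows that $a_j\in(\varphi)$. So $f=\sum q_i^2+\varphi^TG\varphi$. At a zero of $f$ in $\operatorname{Sper}\mathcal O$, the $\varphi_j$, $q_i$ and $\partial_jq_i$ vanish. There $H=2HGH$, and $G=\frac12H^{-1}$ is positive definite. Apply Lemma 5.1. ∎

**Corollary 5.3.** *Let $n\ge2$ and $f\ge0$ on $S^n$. Then $f$ is a sum of squares at $P$, except possibly when $f(P)=0$, $df(P)=0$ and the Hessian at $P$ has rank at most $n-3$.*

*Proof.* If $f(P)\ne0$ or $df(P)\ne0$, use (S3). If the rank is at least $n-2$, take $n-2$ general real combinations of coordinate derivations. Then $\mathcal O/(\varphi)$ is regular of dimension two, and (S2) and Lemma 5.2 apply. ∎

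By a *zero curve* of $f$ we mean an irreducible one-dimensional component $C$ of the complex projective Zariski closure of the real zeros of $f$. Suppose the Hessian has rank at least $n-2$ at a general point of $C$. Let $\mathcal O_C$ be the local ring of the real quadric along $C$, and choose $n-2$ derivations with $H$ invertible over $\mathcal O_C$.

Then $\mathcal O_C/(\varphi)$ is a discrete valuation ring, in which $f\ne0$. The computation of Lemma 5.2 gives

$$f=a\pi^{2k}+\varphi^TG\varphi. \tag{5.1}$$

Here $(\pi,\varphi)$ generates the maximal ideal of $\mathcal O_C$. Because $f\ge0$, the exponent is even, and $a>0$ and $G\succ0$ at general real points of $C$. We call $k=k(C)$ the *index* of $C$. It is determined by the transverse singularity of $f$, which has type $A_{2k-1}$.

**Lemma 5.4.** *Let $f\ge0$ and let $P$ be nonreal. Suppose that the components through $P$ of the closure of the real zeros are all zero curves as above, and that*

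$$\sum_Ck(C)\operatorname{mult}_PC\le2. \tag{5.2}$$

*Then $f$ is a sum of squares at $P$.*

*Proof.* If there are no such curves, use (S3). Otherwise let $I$ be the intersection of the ideals $(\pi^k,\varphi)\mathcal O_C\cap\mathcal O$. Then $\mathcal O/I$ is a one-dimensional Cohen–Macaulay ring. By the associativity formula [3], its multiplicity is the left side of (5.2).

Its quotient by a general element of $\mathfrak m$ thus has length at most two, so its maximal ideal is generated by two elements. It is therefore the quotient of a two-dimensional regular quotient of $\mathcal O$ by an unmixed ideal of height one, which is principal. So $I$ is generated by a regular sequence $\psi$.

Consequently $I/I^2$ is free over $\mathcal O/I$, and $I^2$ has no embedded primes. By (5.1), $f\in I^2$, say $f=\psi^TG'\psi$. A regular sequence has no nonzero quadratic relation modulo the maximal ideal. Hence, over the function field of $C$, the matrix $G'$ is congruent to $\operatorname{diag}(a,G)$.

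As $P$ is nonreal, the zeros of $f$ in $\operatorname{Sper}\mathcal O$ are just the orderings of these function fields. Lemma 5.1 applies. ∎

### Two families of cubics

We use the fact that a real symmetric matrix polynomial in one variable, positive semidefinite on $\mathbb R$, equals $W^TW$ for some matrix polynomial $W$ (see [4]).

**Lemma 5.5.** *A cubic $f\ge0$ on $S^n$ is a sum of elementary cubics, modulo $g$, in each of the following cases.*

(a) *It has a real zero at which its Hessian has rank at most one.*

(b) *We have $n=4$ and $g=x_0^2-|x|^2-|w|^2$, with $x\in\mathbb R^3$ and $w\in\mathbb C$, and*

$$f=x_0(s^2+2|m|^2)+s\,q(x)+2\operatorname{Re}(wm^2), \tag{5.3}$$

*where $q$ is a quadratic form and $x\mapsto(s,m)\in\mathbb R\times\mathbb C$ is a linear isomorphism.*

*In both cases $f$ is a sum of squares at every point.*

*Proof.* (a) Write $g=\tau t-|x|^2$, with the zero at $t=0$, $x=0$. Modulo $g$, after a rotation and a scaling, $f=\kappa\tau x_1^2+c(x,t)$ with $\kappa\in\{0,1\}$. Thus $\kappa x_1^2|x|^2+c(x,1)\ge0$ on $\mathbb R^n$.

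For fixed $x_1$ this polynomial has degree at most three in the other variables, and so at most two. By the matrix factorization in $x_1$, it is a sum of squares of polynomials, necessarily of degree at most two. Comparing leading forms, we can write it as $|x_1Lx+b(x,1)|^2$, where $L^TL=\kappa I$ and $b(x,t)$ is linear. Hence, modulo $g$,

$$f=\kappa\tau x_1^2+2x_1\langle x,L^Tb\rangle+t|b|^2.$$

The product of $t$ and a square is elementary, which settles $\kappa=0$. For $\kappa=1$ put $b'=L^Tb$. Then $|b|^2-|b'|^2$ is a sum of squares. The remaining cubic $\tau x_1^2+2x_1\langle x,b'\rangle+t|b'|^2$ is (2.3) for the vectors $x_1\varepsilon$ and $\Gamma(b')^T\varepsilon$, where $\varepsilon$ is any unit vector.

(b) Fix a unit vector $x$, and evaluate $f$ at $(1,rx,w)$ with $r^2+|w|^2=1$. Nonnegativity gives $(s^2+2|m|^2)^2\ge s^2q^2+4|m|^4$. Thus $q^2\le|x|^2|x'|^2$ on $\mathbb R^3$, where $x'=(s,2m)$.

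By the matrix factorization in a variable $\lambda$,
$$\lambda^2|x|^2+2\lambda q+|x'|^2=|\lambda Lx+L'x'|^2$$
with isometries $L,L'$. So $q=\langle Tx,x'\rangle$ for a $3\times3$ contraction $T$. Such a matrix is a convex combination of orthogonal matrices, and $f$ is affine in $T$. We may therefore take $T$ orthogonal.

Write $Tx=(y_1,y)\in\mathbb R\times\mathbb C$, $\tau=x_0+y_1$ and $t=x_0-y_1$. Then $g=\tau t-|y|^2-|w|^2$, and

$$f=\tau|a|^2+2\operatorname{Re}(a^*\Gamma b)+t|b|^2,\qquad a=\begin{bmatrix}s\\ \bar m\end{bmatrix},\quad b=\begin{bmatrix}m\\0\end{bmatrix},\quad\Gamma=\begin{bmatrix}\bar y&-\bar w\\w&y\end{bmatrix}.$$

In real coordinates this is (2.3).

The last assertion follows from Lemma 2.2. ∎

### From spheres to balls

**Proposition 5.6.** *For $n=4,5$, $\mathrm F(S^{n-1},3)$ implies $\mathrm F(B^n,3)$.*

*Proof.* Let $p\ge0$ be a cubic on the ball $g\ge0$, and let $\Lambda$ be as in Lemma 2.3. By (S1), it suffices to show that the lift of $p$ to the quadric $u^2=g$ is a sum of squares at every point $P$. Let $P'$ be the projection of $P$ that forgets $u$, and let $\overline\Lambda$ be the complex projective span of $\Lambda$. By (S3) we may assume $p(P')=0$.

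*Case 1: $P'\notin\overline\Lambda$.* In a chart containing $P'$, the hypothesis gives $p=\sigma+\mu g=\sigma+\mu u^2$, with $\sigma$ a sum of squares. Every zero of $p$ in $\operatorname{Sper}\mathcal O$ lies outside $\Lambda$. So $u=0$ and $\nabla p=\mu\nabla g\ne0$ there, and $\mu>0$ because $p\ge0$ on the ball. If there is no such zero, use (S3). Otherwise $u\in\mathfrak m$, and Lemma 5.1 applies.

*Case 2: $P'\in\overline\Lambda$ and $u(P)\ne0$.* Here $\Lambda$ meets the open ball. Let $\varphi$ be a basis of the affine forms vanishing on $\Lambda$. Then $p=\varphi^TG\varphi$. By Lemma 2.3(b), $G$ is positive definite at every interior zero. Since $u$ is a unit, all zeros in $\operatorname{Sper}\mathcal O$ are interior, and Lemma 5.1 applies.

*Case 3: $P'\in\overline\Lambda$, $u(P)=0$, and $p$ has an interior zero.* The form $g$ is nondegenerate on the span of $\Lambda$, so some interior zero $o$ satisfies $g(o,P')\ne0$. In the chart centered at $o$ we have $p=p_2+p_3$ with $p_j$ homogeneous, and $\sum x_i^2=1$ at $P$. With $r=|x|$,

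$$p(x)=\sum_\pm\frac{r^2(1\pm r)}2\,p(\pm x/r),\qquad 2(1\pm r)=(1\pm r)^2+u^2.$$

Insert a sum of squares representation of $p$ on $S^{n-1}$ and clear the powers of $r$. The terms pair up as $\sum_\pm(\alpha\pm r\beta)^2=2\alpha^2+2|x|^2\beta^2$, with $\alpha,\beta$ polynomials in $(x,u)$. So $|x|^{2j}p$ is a sum of squares for some $j$. The factor $|x|^2$ is a unit and a sum of squares in $\mathcal O$.

*Case 4: $\Lambda=\{P'\}$ is a single boundary point.* Write $g=\tau t-|x|^2$, with $P'$ at $t=0$, $x=0$. Then $p=\tau q(x,t)+c(x,t)$, and letting $\tau\to\infty$ shows that the quadratic form $q$ is positive semidefinite. The Hessian of the lift at $P$ has the rank of $q(x,0)$. By Corollary 5.3 and Lemma 5.5(a), only the case of $n=5$ and rank two remains.

*Normalization.* Write $q(x,t)=q(x-tx^0,0)+\kappa t^2$ with $\kappa\ge0$. The cubic $p-\kappa tg$ agrees with $p$ on $\partial\mathcal L$ and is nondecreasing in $\tau$, so it is nonnegative on $\mathcal L$. Since $tg=tu^2$ is a sum of squares at $P$, we may assume $\kappa=0$. A Lorentz transformation fixing $P'$ makes $x^0=0$. Thus

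$$p=\tau q(v)+c(v,y,t),\qquad x=(v,y)\in\mathbb R^2\times\mathbb R^2,$$

with $q$ positive definite.

The cubic form $c(0,y,t)$ is nonnegative for $t>0$. So it equals $t\psi(y,t)$, with $\psi$ positive semidefinite. If $\psi$ has a zero with $t\ne0$, then $p$ now has an interior zero and Case 3 applies. Otherwise there are linear coordinates $y=(y',y'')$ in which $\psi$ is a positive definite form in $(y',t)$ alone. One of the groups $y',y''$ may be empty. Write

$$c=t\psi+v_1c_1(y,t)+v_2c_2(y,t)+(\text{terms of degree}\ge2\text{ in }v).$$

Set $\tau=1$, which changes $p$ by a positive unit at the real point $P$. On the boundary curve $y'=0$, $y''=\epsilon\eta$, $v=\epsilon^2\omega$ we have
$$p=\epsilon^4\Bigl(q(\omega)+\sum\omega_jc_j(0,\eta,0)\Bigr)+O(\epsilon^5).$$
This is nonnegative for all $\omega$, so $c_1,c_2$ lie in the ideal $(y',t)$.

*Elimination of $v$.* Let $\varphi_j=\partial p/\partial v_j$, taken with $y$ and $g$ fixed. Let $(A,\mathfrak n)$ be the local ring of $(x,t)$-space at the origin, modulo $(\varphi_1,\varphi_2)$. It is regular, with parameters $y_1,y_2,t$. By Lemma 5.2, it suffices to write $p=\sigma_0+g\sigma_1$ with sums of squares in $A$.

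Put $J=(y',t)A$. The equations $\varphi_j=0$ give $v_j\in(c_1,c_2)\subset\mathfrak nJ$. Since $t=g+|x|^2$, it follows that

$$p\in g\psi+\mathfrak n^2J^2. \tag{5.4}$$

By (S2), $p=\sum q_i^2$ in $A/(g)$. The $q_i$ can be taken in the image of $\mathfrak nJ$:

- If $y''$ is empty, then $J=\mathfrak n$. Here $p$ has order at least four, so each $q_i$ has order at least two.
- If $y'$ is empty, then $p=t^2p'$ in $A/(g)$, with $p'$ nonnegative and of order at least two. Apply (S2) to $p'$.
- Otherwise give $y'$ weight two and $y''$ weight one. Modulo $g$ we have $J=(y',y''^2)$, and $\mathfrak nJ$ consists of the elements of weighted order at least three. Since $p$ has weighted order at least six, each $q_i$ lies in it.

Lift the $q_i$ to $\mathfrak nJ\subset A$. By (5.4), $p=\sum q_i^2+g(\psi+\chi)$ with $g\chi\in\mathfrak n^2J^2$. As $g\notin\mathfrak n^2$, we have $\chi\in\mathfrak n^3$.

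Also $\chi\in J^2$. This is clear if $J=\mathfrak n$. Otherwise it holds because $J^2$ is $J$-primary and $g\notin J$. Since $J$ is generated by some of the parameters, $\chi\in\mathfrak n^3\cap J^2=\mathfrak nJ^2$.

So $\psi+\chi$ is a quadratic form in $(y',t)$ whose matrix is positive definite at the origin. By Gaussian elimination and (S3), it is a sum of squares. ∎

### From balls to spheres

**Proposition 5.7.** *For $n=3,4$, $\mathrm F(B^n,3)$ implies $\mathrm F(S^n,3)$.*

*Proof.* Let $f\ge0$ be a cubic form on $S^n$. We show that it is a sum of squares at every point $P$.

*Step 1. Forms that omit a variable.* Suppose that $f$ is invariant under translation along a real vector $E\ne0$.

- If $g(E)>0$, then $f$ is odd on the sphere in a suitable chart, and so is zero.
- If $g(E)=0$, then $E$ gives a real zero with vanishing Hessian, and Lemma 5.5(a) applies.
- If $g(E)<0$, then $f$ is the lift of a nonnegative cubic on $B^n$. The charts of that ball cover the quadric, and the hypothesis applies in each of them.

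So such a form is a sum of squares at every point.

*Step 2. A normal form.* By Corollary 5.3 and Lemma 5.5(a), we may assume that $P$ is nonreal, that $f(P)=0$ and $df(P)=0$, and that the Hessian at $P$ has rank at most $n-3$.

The real and imaginary parts of $P$ are $g$-orthogonal and have the same value of $g$. In view of the signature, they span a negative definite plane. So we can write

$$g=g_0(\ell)-w\bar w,\qquad\ell\in\mathbb R^n,\ w\in\mathbb C,$$

where $g_0$ has signature $(1,n-1)$ and, after complexification, $P$ is given by $\ell=0$, $\bar w=0$.

Modulo $g$, we have $f=f_0+2\operatorname{Re}(wf_1+w^2f_2+w^3f_3)$, with $f_j$ a form of degree $3-j$ in $\ell$. Setting $w=1$ and $\bar w=g_0(\ell)$ shows that $f_3=f_2=0$ and that $f_1$ is the quadratic part of $f$ at $P$. If $n=3$, then $f_1=0$ and Step 1 applies.

From now on $n=4$. Then $f_1=m^2$ for a complex linear form $m=m_1+im_2$ in $\ell$, and

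$$f=f_0(\ell)+2\operatorname{Re}(wm^2),\qquad f_0\ge2\sqrt{g_0}\,|m|^2\ \text{ on the ball }g_0\ge0. \tag{5.5}$$

If $m_1,m_2$ are linearly dependent, Step 1 applies. We assume that they are independent.

*Step 3. Interior zeros of $f_0$.* By (5.5), these lie on the line $m_1=m_2=0$. If there is more than one, then $f_0$ is singular along that line. In that case $f=\sum_{i\le j}\ell_{ij}m_im_j$ with linear $\ell_{ij}$. This involves only five linear forms on $\mathbb R^6$, and Step 1 applies.

Suppose there is exactly one, $o$. The circle $C_0$ lying over $o$ consists of zeros of $f$, and its complexification is a smooth conic through $P$. In the chart centered at $o$ we have $\ell=(x_0,x)$, $m=m(x)$ and $f_0=x_0a_2(x)+a_3(x)$, with $a_2$ positive definite by Lemma 2.3. The quadratic part of $f$ transverse to $C_0$ is

$$a_2(x)+2\operatorname{Re}(wm^2),\qquad|w|=1. \tag{5.6}$$

Suppose (5.6) is singular for every such $w$. Completing a square, write $a_2=s^2+2\beta|m|^2+2\operatorname{Re}(\gamma m^2)$, with $(s,m)$ coordinates on $\mathbb R^3$. Then $\beta=|\gamma+w|$ for all $|w|=1$, so $\gamma=0$ and $\beta=1$. The kernels of the forms (5.6) fill the plane $s=0$, and nonnegativity forces $a_3$ to vanish on each kernel. Thus $f$ has the form (5.3), and we are done.

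We may therefore assume that either $f_0$ has no interior zero, or it has exactly one, $o$, and $C_0$ is a zero curve of index one.

*Step 4. An auxiliary cubic.* By (5.5), the cubic

$$h=f_0+2u|m|^2$$

is nonzero and nonnegative on the sphere $S^3$ given by $u^2=g_0(\ell)$. At real points with $wm\ne0$,

$$f=h(\ell,-|w|)+2|w|\,|m|^2\bigl(1+\cos\arg(wm^2)\bigr). \tag{5.7}$$

Suppose first that $h=\nu^2\nu'$ on $S^3$, with real linear forms $\nu=\lambda+\varepsilon u$ and $\nu'=\lambda_0+cu\ge0$. The parts odd in $u$ give

$$2|m|^2=2\varepsilon\lambda\lambda_0+c(\lambda^2+\varepsilon^2g_0).$$

Since $|m|^2$ is not a product of real linear forms, $\varepsilon c\ne0$. Comparing signatures gives $c<0$. After rescaling $\nu$, $\nu'$ and $f$, we have $\varepsilon=1$ and $c=-2$. Put $\lambda_0=2x_0$ and $\lambda=x_0+x_3$. The odd and even parts then give

$$g_0=x_0^2-x_3^2-|m|^2,\qquad f_0=x_0(4x_3^2+2|m|^2)+4x_3(x_3^2+|m|^2).$$

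This is (5.3) with $s=2x_3$. So we may assume that $h$ is not of the form $\nu^2\nu'$.

*Step 5. The zero curves of $h$.* We claim that the real zeros of $h$ have dimension at most one, that each zero curve $C$ of $h$ has an index, and that

$$D:=\sum_Ck(C)\deg C\le4. \tag{5.8}$$

If $o$ exists, let $o'$ be a point of $S^3$ over it. We also claim that $D\le3$ if $o'$ lies on no zero curve of $h$.

The homogeneous coordinate ring of a smooth complex quadric threefold is factorial. If $h$ is reducible in this ring, it has a real linear factor, because its degree is odd. This factor cannot change sign on $S^3$, since it would then divide $h$ twice. So $h$ is a nonnegative linear form times a nonnegative quadratic form. By the S-lemma the latter is a sum of squares of linear forms, at least two of which are independent. Hence there is at most one zero curve, a circle of index one, and $D\le2$.

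Now let $h$ be irreducible. Its real zeros are singular points of the integral surface $Y=\{h=0\}$, so they have dimension at most one. By Bertini's theorem, a general hyperplane section of $Y$ is an integral curve of type $(3,3)$ on a smooth quadric surface. Its arithmetic genus is $4$, so the $\delta$-invariants of its singular points sum to at most $4$.

The hyperplane meets each $C$ transversally in $\deg C$ general points. If the Hessian of $h$ vanished along $C$, nonnegativity would make these points of multiplicity at least four, with $\delta\ge6$. So $C$ has an index. By (5.1) the points have type $A_{2k(C)-1}$, with $\delta=k(C)$. This proves (5.8).

If $o'$ lies on no $C$, use a general hyperplane through $o'$. The surface $Y$ is not a cone with vertex $o'$, since it would then lie in the tangent hyperplane to the quadric. So Bertini's theorem still applies. The section has the additional singular point $o'$, and hence $D\le3$.

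*Step 6. The multiplicity at $P$.* Consider the real zeros of $f$. Those with $w=0$ have a closure that misses $P$. Those with $w\ne0$ and $m=0$ form $C_0$. By (5.7), the others are obtained from zeros of $h$ by

$$w=u\bar m/m,\qquad\bar w=um/\bar m.$$

Thus the components through $P$, other than $C_0$, are birational images $\widehat C$ of zero curves $C$ of $h$ on which $um\bar m\not\equiv0$. By (5.7), $k(\widehat C)=k(C)$.

Along $C$ we have $dh=\mu\,d(u^2-g_0)$. Since the quadric is smooth, the multiplier $\mu$ is a regular section of the hyperplane bundle on the normalization of $C$. The $u$-component gives $\mu=m\bar m/u$. This section is nonzero, so it has $\deg C$ zeros.

At a point of the normalization, let $i,j,l$ be the orders of $m,\bar m,u$. The pole orders of $w$ and $\bar w$ there add up to

$$\max(|i-j|-l,\ 0)\le i+j-l=\operatorname{ord}\mu. \tag{5.9}$$

The vector $\ell$ does not vanish on $C$, and $w\bar w=g_0(\ell)$. So the branches of $\widehat C$ at $P$ correspond to the poles of $w$, with multiplicities equal to the pole orders. By conjugation, $w$ and $\bar w$ have equally many poles. Summing (5.9) gives

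$$\operatorname{mult}_P\widehat C\le\tfrac12\deg C. \tag{5.10}$$

At a point over $o'$ we have $l=0$ and $i,j\ge1$, so the two sides of (5.9) differ by at least two. Hence

$$\operatorname{mult}_P\widehat C\le\tfrac12\deg C-1\qquad\text{if }o'\in C. \tag{5.11}$$

Zero curves on which $um\bar m\equiv0$ contribute nothing. Counting their multiplicity as zero, they too satisfy both bounds, since a sphere contains no real line.

We can now bound the left side of (5.2) for $f$.

- If $o$ does not exist, it is at most $D/2\le2$.
- If $o'$ lies on a zero curve of $h$, it is at most $1+D/2-1\le2$.
- If $o'$ lies on none, it is at most $1+\lfloor3/2\rfloor=2$.

Lemma 5.4 completes the proof. ∎

*Proof of Theorem 4.1, completed.* Theorem 3.1 gives F for $d\le2$, and also $\mathrm F(B^3,3)$. Propositions 5.7 and 5.6, applied alternately, give F for cubics on $S^3$, $B^4$, $S^4$ and $B^5$. ∎

## 6. Conclusion

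On balls and spheres, every pair of dimension and degree now falls into one of three known cases: the first relaxation is always exact, or convergence is always finite with unbounded order, or some objective has no exact relaxation. For cubics on the ball, these cases are $n\le3$, $n=4,5$ and $n\ge6$. For each higher degree they are $n=1$, $n=2$ and $n\ge3$. Our proofs give no upper bound on the order in the middle case, and its rate of growth near the families of Examples 1 and 2 is left open.
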